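# GENERALIZED LEVITIN–POLYAK WELL-POSEDNESS AND THE EXISTENCE OF CONVERGENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty method converges on every constrained problem that is Levitin–Polyak well-posed in the strongly generalized sense. We ask whether any method converges under the other two types of Levitin–Polyak well-posedness, the usual one and the generalized one. We consider continuous data on a complete separable metric space, accessed through arbitrarily accurate uniform approximations, and determine the exact number of successive limits needed to solve all problems of each type. We do the same for convex programs on a separable closed convex subset of a Banach space. For convex programs on a separable nonreflexive space, the strongly generalized type needs one limit, the generalized type needs exactly three, and no countable number suffices for the usual type. The number three rests on a dichotomy. A convex program that is well-posed in the generalized but not in the strongly generalized sense acquires the stronger property, with the same solutions, when its objective is maximized. Such programs exist if and only if the underlying set is not boundedly weakly compact.

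**Key words.** constrained optimization, generalized Levitin–Polyak well-posedness, penalty-type methods, inexact data, iterated limits, weak compactness

## 1. Introduction

Well-posedness was introduced by Tykhonov [16] and adapted to constrained problems by Levitin and Polyak [12]. Konsulova and Revalski [11] treated convex programs with functional constraints. Huang and Yang [8] distinguished three types of Levitin–Polyak (LP) well-posedness for general constrained problems, and their scheme has since been carried over to other settings (see, e.g., [9]). Comparisons between various notions of well-posedness can be found in [5, 15].

Let $(X_1,d)$ be a nonempty complete separable metric space, and let $K$ be a nonempty closed subset of a metric space $Y$. We study the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t. } x\in X_1,\quad g(x)\in K,$$

where $f:X_1\to\mathbb R$ and $g:X_1\to Y$ are continuous. We write $d_A$ for the distance function of a set $A$ and $B[x,\rho]$ for a closed ball.

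The constraint matters only through the residual $r=d_K\circ g$. We therefore identify (P) with an element $P=(f,r)$ of the set $\mathcal D$ of all pairs of continuous real functions on $X_1$ with $r\ge0$. Every such pair arises from a single inequality constraint, by taking $g=r$ and $K=\mathbb R_-$. The feasible set $\{r=0\}$, the solution set, and the optimal value are denoted by $X_0$, $\bar X$, and $\bar v$. A sequence $\{x_n\}\subset X_1$ is *asymptotically feasible* if $r(x_n)\to0$.

**Definition 1.1** (see [8]). Let $X_0\ne\emptyset$ and $\bar v>-\infty$. Consider the following conditions on $\{x_n\}\subset X_1$:

- (L) $d_{X_0}(x_n)\to0$ and $f(x_n)\to\bar v$;
- (G) $r(x_n)\to0$ and $f(x_n)\to\bar v$;
- (S) $r(x_n)\to0$ and $\limsup_n f(x_n)\le\bar v$.

The problem is *LP well-posed* (resp., *in the generalized sense*, *in the strongly generalized sense*) if every sequence satisfying (L) (resp., (G), (S)) has a cluster point in $\bar X$. We denote the three classes of problems by $\mathcal L$, $\mathcal G$, and $\mathcal S$.

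In each case, $\bar X$ is nonempty and compact, and $d_{\bar X}(x_n)\to0$ along the sequences concerned. Clearly $\mathcal S\subset\mathcal G$, and a problem in $\mathcal G$ with a Lipschitz residual belongs to $\mathcal L$.

When $X_1$ is a closed convex subset of a Banach space $X$, we call $P$ *convex* if $f$ and $r$ are convex. This covers the cone-constrained convex programs of [8]. No constraint qualification is assumed. The convex members of the three classes form $\mathcal L_c$, $\mathcal G_c$, and $\mathcal S_c$.

The generalized notions were introduced in order to analyze penalty-type methods, yet both convergence theorems of [8] assume $P\in\mathcal S$. Similarly, the general theory of primal-dual methods in [4] obtains convergence to $\bar v$ when the perturbation function is lower semicontinuous at the origin. Outside $\mathcal S$, penalization can fail while a different procedure succeeds.

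**Example 1.1.** Let $X=\ell^1$, $X_1=\{x\ge0:\|x\|\le1\}$, $K=\mathbb R_-$, and

$$f(x)=-\sum_i x(i),\qquad g(x)=\sum_i x(i)/i.$$

Then $X_0=\{0\}$ and $f=-\|\cdot\|$ on $X_1$, so $P\in\mathcal G_c\cap\mathcal L_c$. For every $\rho>0$, the infimum of $f+\rho r$ is $-1$. Hence increasingly accurate minimizers of the penalty problems have norms tending to $1$. On the other hand, the solution is found by *maximizing* $f-\rho r$.

This raises the question of whether some better method converges on all of $\mathcal G$, or on all of $\mathcal L$, and if not, how many nested limits are required. We give a method the entire functions $f$ and $r$ to any accuracy it requests, and place no restriction on what it does with them. Put

$$\|P-P'\|=\sup_{X_1}\max\{|f-f'|,|r-r'|\}\in[0,+\infty].$$

**Definition 1.2.** A *record* of $P$ is a sequence $\omega=(P_1,P_2,\dots)$ in $\mathcal D$ with $\|P_j-P\|\le2^{-j}$ for all $j$. Given a class $\mathcal P$, consider maps $M$ from the records of problems in $\mathcal P$ to $X_1$.

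(i) $M$ has *height* $0$ if, for each $\omega$, there is $j$ such that $M(\omega')=M(\omega)$ whenever $\omega'$ and $\omega$ have the same first $j$ terms.

(ii) For a countable ordinal $\xi\ge1$, $M$ has *height* $\xi$ if it is the pointwise limit of a sequence of maps of heights less than $\xi$.

(iii) A *method with $\xi$ limits* for $\mathcal P$ is a sequence $\{M_k\}$ of maps of heights less than $\xi$ such that $d_{\bar X}(M_k(\omega))\to0$ for every $P\in\mathcal P$ and every record $\omega$ of $P$.

The *index* $\iota(\mathcal P)$ is the least $\xi\ge1$ for which such a method exists. If there is none, we put $\iota(\mathcal P)=\infty$.

Thus $\iota(\mathcal P)=1$ means that some algorithm converges on all of $\mathcal P$ in the ordinary sense. The definition admits any adaptive algorithm that obtains each iterate by solving finitely many auxiliary problems to a positive tolerance, provided their objectives depend uniformly continuously on $P$. Methods restrict to subclasses, so $\iota$ is monotone with respect to inclusion.

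**THEOREM 1.1.** (i) *For a complete separable metric space $X_1$, the indices are as follows.*

| $X_1$ | $\iota(\mathcal S)$ | $\iota(\mathcal G)$ | $\iota(\mathcal L)$ |
|---|:-:|:-:|:-:|
| compact | 1 | 1 | 1 |
| $\sigma$-compact, not compact | 1 | 2 | 2 |
| not $\sigma$-compact | 1 | $\infty$ | $\infty$ |

(ii) *For a separable closed convex subset $X_1$ of a Banach space, the indices of the convex classes are as follows.*

| $X_1$ | $\iota(\mathcal S_c)$ | $\iota(\mathcal G_c)$ | $\iota(\mathcal L_c)$ |
|---|:-:|:-:|:-:|
| boundedly compact | 1 | 1 | 1 |
| boundedly weakly compact, not boundedly compact | 1 | 1 | 2 |
| not boundedly weakly compact | 1 | 3 | $\infty$ |

*All lower bounds already hold for problems with a unique solution, one inequality constraint, and Lipschitz data. In* (ii), *the objective can be taken to be a fixed continuous linear functional.*

Here *boundedly (weakly) compact* means that the intersection with every closed ball is (weakly) compact. For $X_1=X$, the rows in (ii) correspond to finite dimensional, infinite dimensional reflexive, and nonreflexive spaces.

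**Remark 1.1.** (i) The first column and the first row of each table are essentially contained in [8, Proposition 2.2 and Theorems 2.4 and 4.1]. To our knowledge, the classification as a whole and the dichotomy in Theorem 2.1 are new.

(ii) Counting nested limits is the idea of Hansen's solvability complexity index [7]. That framework was applied to finite dimensional convex problems with inexact input in [2]. The connection between convergent methods for inexact data and the first Baire class comes from Vinokurov's theory of regularizability (see [17]). The difficulty of selecting a point from a closed convex subset of a Hilbert space was analyzed by Neumann [13].

(iii) It is known that locating the only point of a closed subset of $\mathbb N^{\mathbb N}$ has unbounded Borel complexity (see [3, 10]). This essentially accounts for $\iota(\mathcal L)=\infty$ in the first table and is the starting point for the other infinite entries. Ostrovskii [14] combined trees with basic sequences in nonreflexive spaces to construct convex sets with long chains of weak* derived sets. Section 4.3 uses the same ingredients for a different construction.

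Section 2 relates the three types of well-posedness for convex programs. Section 3 constructs methods with one, two, and three limits. Section 4 proves the matching lower bounds.

## 2. Relations among the three types of well-posedness for convex programs

Throughout this section, $X_1$ is a closed convex subset of a Banach space.

**LEMMA 2.1.** *Let $P\notin\mathcal S$ be convex, with $\bar X$ nonempty and compact. Then some bounded sequence $\{x_n\}$ satisfies* (S) *and has no convergent subsequence. If $P\in\mathcal G$, then $\limsup_nf(x_n)<\bar v$ for this sequence.*

*Proof.* After a translation and the addition of a constant, $0\in\bar X$ and $\bar v=0$. Since $P\notin\mathcal S$ and $\bar X$ is compact, there are $\epsilon>0$ and a sequence $\{u_n\}$ satisfying (S) with $d_{\bar X}(u_n)\ge\epsilon$. Put

$$R=1+\max_{x\in\bar X}\|x\|,\qquad \lambda_n=\min\{1,R/\|u_n\|\},\qquad x_n=\lambda_nu_n.\tag{1}$$

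Then $\|x_n\|\le R$ and $d_{\bar X}(x_n)\ge\min\{1,\epsilon\}$. By convexity, $r(x_n)\le\lambda_nr(u_n)$ and $f(x_n)\le\lambda_nf(u_n)$, so $\{x_n\}$ satisfies (S). A cluster point would lie in $\bar X$, and hence there is none. If $P\in\mathcal G$, no subsequence can satisfy (G), which gives the last assertion. ∎

**PROPOSITION 2.1.** (i) *If $X_1$ is boundedly compact, then $\mathcal L_c\cup\mathcal G_c\subset\mathcal S_c$.*

(ii) *If $X_1$ is boundedly weakly compact, then $\mathcal G_c=\mathcal S_c$.*

*Proof.* Part (i) is immediate from Lemma 2.1. For (ii), suppose that $P\in\mathcal G_c\setminus\mathcal S_c$. The sequence of Lemma 2.1 has a subsequence converging weakly to some $x\in X_1$. Since $f$ and $r$ are weakly lower semicontinuous, $r(x)=0$ and $f(x)<\bar v$, a contradiction. ∎

The next theorem shows that the behavior in Example 1.1 occurs for every problem in $\mathcal G_c\setminus\mathcal S_c$. For $P=(f,r)$, write $P^-=(-f,r)$.

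**THEOREM 2.1.** *A convex problem $P$ belongs to $\mathcal G$ if and only if at least one of the following holds.*

(i) *$P\in\mathcal S$.*

(ii) *$f$ is constant on $X_0$ and $P^-\in\mathcal S$.*

*In case* (ii), *$P$ and $P^-$ have the same solution set.*

*Proof.* Under (ii), both solution sets equal $X_0$, and a sequence satisfying (G) for $P$ satisfies (S) for $P^-$. Thus each of (i) and (ii) implies $P\in\mathcal G$.

Conversely, let $P\in\mathcal G\setminus\mathcal S$, normalized so that $0\in\bar X$ and $\bar v=0$. Take $R$ and $\{x_m\}$ from (1). This sequence is not totally bounded. Passing to a subsequence, we obtain $\sigma>0$ such that

$$\|x_m\|\le R,\qquad f(x_m)<0,\qquad \|x_m-x_l\|\ge\sigma\quad(m\ne l).$$

We claim that

$$\limsup_nf(z_n)\le0\quad\text{for every asymptotically feasible }\{z_n\}.\tag{2}$$

Otherwise, there is an asymptotically feasible $\{z_n\}$ with $\inf_nf(z_n)>0$. Since $f$ is continuous and vanishes on the compact set $\bar X$, there is $\gamma>0$ with $d_{\bar X}(z_n)\ge\gamma$ for all $n$.

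Let $0<\epsilon<\min\{1,\sigma/4\}$. As $P\in\mathcal G$, there is $\delta>0$ such that

$$f(x)=0,\quad r(x)\le\delta\quad\Longrightarrow\quad d_{\bar X}(x)\le\epsilon.\tag{3}$$

Fix $z=z_n$ with $r(z)\le\delta$, and consider only those $m$ for which $r(x_m)\le\delta$. By the intermediate value theorem, there is $t_m\in(0,1)$ such that $f$ vanishes at

$$y_m=(1-t_m)z+t_mx_m.$$

By convexity, $r(y_m)\le\delta$. Hence (3) gives $\bar y_m\in\bar X$ with $\|y_m-\bar y_m\|\le\epsilon$. In particular, $\|y_m\|\le R$.

Along a subsequence, $t_m\to t$ and $\{\bar y_m\}$ converges. Since $t(x_m-x_l)-(y_m-y_l)\to0$ as $m,l\to\infty$ along it, we have $t\sigma\le2\epsilon$. In particular, $t\le1/2$. Moreover,

$$z-y_m=\frac{t_m}{1-t_m}(y_m-x_m).$$

It follows that

$$\gamma\le d_{\bar X}(z)\le\epsilon+\frac{2Rt}{1-t}\le\epsilon+\frac{8R\epsilon}{\sigma}.$$

This is false for small $\epsilon$, so (2) holds.

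Applying (2) to constant sequences shows that $f=0$ on $X_0$. Thus $P^-$ has optimal value $0$ and solution set $\bar X$. By (2), a sequence satisfying (S) for $P^-$ satisfies (G) for $P$, and so has a cluster point in $\bar X$. Therefore $P^-\in\mathcal S$. ∎

## 3. Methods for the three types of well-posed problems

In this section, we prove the upper bounds in Theorem 1.1. Fix a countable dense subset $D$ of $X_1$, and write $P_j=(f_j,r_j)$ for the terms of a record.

### 3.1. One limit

The following is the penalty argument of [8, Theorem 4.1]. The arctangent removes the need for a lower bound on the penalty function.

**PROPOSITION 3.1.** *$\iota(\mathcal S)=1$.*

*Proof.* Let $x_k=M_k(\omega)$ minimize $\arctan f_k+kr_k$ over $X_1$ to within $1/k$, the choice depending only on $P_k$. Then $M_k$ has height $0$. Comparison with a point of $\bar X$ gives

$$\arctan f(x_k)+kr(x_k)\le\arctan\bar v+1/k+2(k+1)2^{-k}.$$

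Hence $\{x_k\}$ satisfies (S), and $d_{\bar X}(x_k)\to0$. ∎

### 3.2. Two limits

A *test* is a subset of $\mathcal D$ that is closed under uniform limits, together with a point of $X_1$ called its *output*. A problem *passes* the test if it belongs to the subset.

**LEMMA 3.1.** (i) *Suppose that every $P\in\mathcal P$ passes some test in a given sequence of tests. Then the map returning the output of the first test passed has height $1$.*

(ii) *Suppose that every $P\in\mathcal P$ passes some test in one of two given sequences. Consider the map returning the output of the first test passed in the first sequence or, if there is none, of the first test passed in the second. This map has height $2$.*

*Proof.* (i) Let the tests be $\mathcal E_i$, with outputs $a_i$. Let the $j$th approximating map return $a_i$ for the least $i\le j$ such that $\operatorname{dist}(P_j,\mathcal E_i)\le2^{-j}$, and $a_1$ if there is no such $i$. This map has height $0$. The inequality holds for all $j$ if $P\in\mathcal E_i$, and fails for all large $j$ otherwise. So the approximating maps eventually return the required point.

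(ii) Apply (i) to the first $N$ tests of the first sequence, followed by the first $N$ tests of the second, followed by copies of $\mathcal D$ with any output. For each $P$, the resulting map returns the required point once $N$ is large. ∎

**THEOREM 3.1.** *If $X_1$ is $\sigma$-compact, then $\iota(\mathcal L\cup\mathcal G)\le2$. If $X_1$ is a separable, boundedly weakly compact, closed convex subset of a Banach space, then $\iota(\mathcal L_c)\le2$.*

*Proof.* Write $X_1$ as an increasing union of nonempty sets $A_k$, which are compact in the first case and convex and weakly compact in the second. Put

$$J(A,c)=\inf_{x\in A}\max\{r(x),f(x)-c\},\qquad \inf\emptyset=+\infty.$$

For the problems under consideration, the infimum is attained on $A_k$ and on every nonempty set $A_k\cap B[a,1/k]$. For these sets, $J(A,c)=0$ if and only if $A$ contains a feasible point at which $f\le c$.

Fix $k$. For $a\in D$, rational $c$, and rational $\delta>0$, consider the test

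$$J(A_k\cap B[a,1/k],c)=0,\qquad J(A_k,c-1/k)\ge\delta,\tag{4}$$

with output $a$. Add the tests $\inf_{A_k}r\ge\delta$, with any output.

A problem with $A_k\cap X_0=\emptyset$ passes one of the added tests. Otherwise, let $x^*$ minimize $f$ on $A_k\cap X_0$. Then (4) holds if $d(a,x^*)\le1/k$, $f(x^*)<c<f(x^*)+1/k$, and $\delta$ is small. Thus Lemma 3.1(i) yields a map $M_k$ of height $1$.

For large $k$, the set $A_k$ meets $\bar X$. The test selected is then of the form (4), and its second condition gives $c<\bar v+1/k$. Its first condition gives $x_k\in X_0$ with $d(x_k,M_k(\omega))\le1/k$ and $f(x_k)\le c$. The sequence $\{x_k\}$ satisfies both (L) and (G). Hence $d_{\bar X}(M_k(\omega))\to0$. ∎

### 3.3. Three limits

By Theorem 2.1, a problem in $\mathcal G_c$ is solved by penalizing either $P$ or $P^-$. The difficulty is to decide which. We do so with a covering test in the spirit of Furi and Vignoli [6].

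**THEOREM 3.2.** *If $X_1$ is a separable closed convex subset of a Banach space, then $\iota(\mathcal G_c)\le3$.*

*Proof.* A *$k$-test* is specified by rationals $c$ and $\delta\in(0,1/k]$, a nonempty finite set $F\subset D$, and an output $a\in D$. It consists of the conditions

$$\inf_{X_1}\max\{r,\ f-c+\delta\}\le0,\tag{5}$$

$$\inf_{X_1}\max\{r-\delta,\ f-c+1/k\}\ge0,\tag{6}$$

$$\inf_{X_1}\max\{r-\delta,\ f-c,\ 1/k-d_F\}\ge0,\tag{7}$$

$$r(a)\le\delta,\qquad f(a)\le c.\tag{8}$$

These conditions are preserved under uniform limits, and there are countably many $k$-tests. Condition (6) says that $f\ge c-1/k$ wherever $r<\delta$. Condition (7) says that $d_F\le1/k$ wherever $r<\delta$ and $f<c$.

*Step 1. Every problem in $\mathcal S$, convex or not, passes some $k$-test for each $k$.* Choose $F$ so that the open set

$$U=\{x:d_F(x)<1/k,\ f(x)>\bar v-1/(2k)\}$$

contains $\bar X$. Since the problem is in $\mathcal S$, there is $\epsilon\in(0,1/(2k)]$ such that $\{r<\epsilon,\ f<\bar v+\epsilon\}\subset U$. Take rationals $c\in(\bar v,\bar v+\epsilon)$ and $\delta\in(0,c-\bar v)$. The inclusion gives (6) and (7). Evaluation at a solution gives (5), and (8) holds for $a\in D$ close to a solution.

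*Step 2. If a problem in $\mathcal S$ passes a $k$-test with output $a_k$ for all large $k$, then $d_{\bar X}(a_k)\to0$.* Evaluating (6) at a solution gives $c\le\bar v+1/k$. By (8), $\{a_k\}$ satisfies (S).

*Step 3. A problem in $\mathcal G_c\setminus\mathcal S_c$ passes no $k$-test when $k$ is large.* Put

$$w=\inf\Big\{\liminf_nf(x_n):\ r(x_n)\to0\Big\}.$$

By Lemma 2.1, $w<\bar v$. Suppose that a $k$-test is passed for infinitely many $k$. For each of these tests, (5) and (6) give $c-1/k\le w\le c-\delta$. In particular, $w$ is finite.

Choose $x_n$ with $r(x_n)\le1/n$ and $f(x_n)\le w+1/n$. By (7), for infinitely many $k$ a tail of $\{x_n\}$ lies within distance $1/k$ of a finite set. Thus $\{x_n\}$ is totally bounded and has a cluster point $x$. Then $r(x)=0$ and $f(x)\le w<\bar v$, a contradiction.

Now define $M_k$ by Lemma 3.1(ii). The first sequence consists of the $k$-tests applied to $P$, and the second of the $k$-tests applied to $P^-$. By Theorem 2.1 and Step 1, every $P\in\mathcal G_c$ passes one of them, so $M_k$ has height $2$.

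If $P\in\mathcal S_c$, the first sequence is always used, and Step 2 applies to $P$. Otherwise, by Step 3, the second sequence is used for all large $k$. Step 2 then applies to $P^-$, which lies in $\mathcal S$ and has solution set $\bar X$. In both cases, $d_{\bar X}(M_k(\omega))\to0$. ∎

**Remark 3.1.** Whenever they are finite, the quantities in the tests above are $1$-Lipschitz functions of $P$. In the proof of Lemma 3.1, it therefore suffices to check the defining inequalities for $P_j$ up to an error of order $2^{-j}$. So the three methods require only function values and approximate global minimization of explicit merit functions.

## 4. Lower bounds for arbitrary methods

### 4.1. Families of problems indexed by the Cantor space

Let $\mathbb N=\{1,2,\dots\}$ and $\Delta=\{0,1\}^{\mathbb N}$. We use the Borel classes $\Sigma^0_\xi$ and $\Pi^0_\xi$; in particular, $\Sigma^0_2=F_\sigma$ and $\Pi^0_3=F_{\sigma\delta}$. The following facts can be found in [10, sections 13, 22, and 24].

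- (F1) For every countable $\xi\ge1$, some $\Pi^0_\xi$ subset of $\Delta$ is not $\Sigma^0_\xi$.
- (F2) Every Borel subset of $\Delta$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.
- (F3) A real function of countable Baire class on a subspace of $\Delta$ is Borel on that subspace. If it is of finite class $h$, the preimages of open sets are relatively $\Sigma^0_{h+1}$.

All our examples have the following form. Let $C\subset X_1$ be nonempty and closed, let $f$ be Lipschitz on $X_1$, and let $h_n:C\to[0,1]$ be continuous. For $\theta\in\Delta$, put

$$\ell_\theta=\sum_n\theta_n2^{-n}h_n,\qquad r_\theta(x)=\inf_{y\in C}\{\ell_\theta(y)+d(x,y)\},\qquad P_\theta=(f,r_\theta).\tag{9}$$

The function $r_\theta$ is $1$-Lipschitz. It is convex if $C$ is convex and the $h_n$ are affine. If $r_\theta(x_k)\to0$, then there are $y_k\in C$ such that $d(x_k,y_k)\to0$ and

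$$\lim_kh_n(y_k)=0\quad\text{whenever }\theta_n=1.\tag{10}$$

It follows that the feasible set of $P_\theta$ is

$$X_0=\{y\in C:h_n(y)=0\text{ whenever }\theta_n=1\}.\tag{11}$$

Since $f$ is Lipschitz, membership of $P_\theta$ in $\mathcal G$ or $\mathcal S$ need only be checked on sequences in $C$ satisfying (10). Also, $P_\theta\in\mathcal G$ implies $P_\theta\in\mathcal L$.

**LEMMA 4.1.** *Let $\Theta,\Theta'\subset\Delta$, $o\in X_1$, and $\eta>0$. Suppose that, for $\theta\in\Theta\cup\Theta'$, the problem $P_\theta$ belongs to $\mathcal P$ and has a unique solution $\bar x_\theta$. Suppose that $\bar x_\theta=o$ on $\Theta$ and $d(o,\bar x_\theta)\ge\eta$ on $\Theta'$. If $\iota(\mathcal P)\neq\infty$, then each of $\Theta$ and $\Theta'$ is contained in a Borel set that misses the other. If $\iota(\mathcal P)\le h$ with $h\in\mathbb N$, these Borel sets can be taken in $\Sigma^0_{h+1}$.*

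*Proof.* Let $\theta^j$ be obtained from $\theta$ by replacing all entries after the $j$th with zeros. Then $\omega_\theta=(P_{\theta^1},P_{\theta^2},\dots)$ is a record of $P_\theta$.

If $M$ has height $0$, the function $\theta\mapsto d(o,M(\omega_\theta))$ is locally constant on $\Theta\cup\Theta'$. By induction, it is of Baire class $\xi$ if $M$ has height $\xi$. Hence a method with $\xi$ limits makes $\theta\mapsto d(o,\bar x_\theta)$ a function of Baire class $\xi$. Apply (F3) to the intervals $(-\infty,\eta)$ and $(0,+\infty)$. ∎

Let $\Theta_{\rm fin}$ be the set of $\theta$ with finitely many ones, and let $\Theta_{\rm inf}$ be its complement. Since $\Theta_{\rm fin}$ is countable and dense, Baire's theorem shows that

$$\Theta_{\rm inf}\text{ is not an }F_\sigma\text{ set}.\tag{12}$$

For $\theta\in\Theta_{\rm fin}$, let $j(\theta)$ be the least $j\in\mathbb N$ such that $\theta_n=0$ for all $n\ge j$.

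A *word* is a finite sequence $s$ of positive integers. Its length is $|s|$, and $si$ is its extension by the letter $i$. For $b\in\mathbb N^{\mathbb N}$, we write $b|m$ for the initial segment of length $m$, and $s\prec b$ if $s$ is an initial segment of $b$. Fix a sequence $\{s_n\}$ that lists each nonempty word infinitely often, and put

$$T(\theta)=\{s\ne\emptyset:\ \theta_n=0\text{ whenever }s_n=s\}.$$

We call $b$ a *branch* of $\theta$ if $b|m\in T(\theta)$ for all $m\ge1$. Define

- $\Theta_0$ as the set of $\theta$ with no branch;
- $\Theta_1$ as the set of $\theta$ with exactly one branch;
- $\Theta_1^*\subset\Theta_1$ as the set of $\theta$ such that $T(\theta)=\{b|m:m\ge1\}$ for some $b$.

Part (i) of the next lemma is a form of the known Borel inseparability of well-founded trees from trees with a unique branch (see [10, section 35]). We include the proof.

**LEMMA 4.2.** (i) *No Borel set contains $\Theta_1$ and misses $\Theta_0$.*

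(ii) *No $\Sigma^0_3$ set contains $\Theta_1^*$ and misses $\Theta_0$.*

*Proof.* Given closed sets $H_s\subset\Delta$, define $\Phi:\Delta\to\Delta$ as follows: $\Phi(\alpha)_n=1$ if and only if no point of $H_{s_n}$ agrees with $\alpha$ in the first $n$ places. Then $\Phi$ is continuous. Since each word is listed infinitely often,

$$T(\Phi(\alpha))=\{s\neq\emptyset:\alpha\in H_s\}.$$

(i) Suppose that such a set $B$ exists, say $B\in\Sigma^0_\xi$. By (F1), choose a Borel set $H\notin\Sigma^0_\xi$. By (F2), there are a closed set $N\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\pi:N\to H$. Let $H_s$ be the closure of $\pi(\{b\in N:s\prec b\})$.

Since $N$ is closed and $\pi$ is continuous, $b$ is a branch of $\Phi(\alpha)$ if and only if $b\in N$ and $\pi(b)=\alpha$. Thus $\Phi$ maps $H$ into $\Theta_1$ and its complement into $\Theta_0$. Hence $H=\Phi^{-1}(B)\in\Sigma^0_\xi$, a contradiction.

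(ii) Choose $H\in\Pi^0_3\setminus\Sigma^0_3$, and write $H=\bigcap_m\bigcup_iH_{m,i}$ with $H_{m,i}$ closed, possibly empty. For each $m$, we may take the sets $H_{m,i}$ pairwise disjoint. Indeed, an $F_\sigma$ set is a countable disjoint union of differences of closed sets, and an open subset of $\Delta$ is a countable disjoint union of clopen sets.

Put $H_s=\bigcap_{m\le|s|}H_{m,s(m)}$. Then $\Phi$ maps $H$ into $\Theta_1^*$ and its complement into $\Theta_0$. A separating $\Sigma^0_3$ set would therefore give $H\in\Sigma^0_3$. ∎

### 4.2. General problems

**THEOREM 4.1.** (i) *If $X_1$ is not compact, then $\iota(\mathcal G\cap\mathcal L)\ge2$.*

(ii) *If $X_1$ is not $\sigma$-compact, then $\iota(\mathcal G\cap\mathcal L)=\infty$.*

*Proof.* (i) Choose points $p_0,p_1,\dots$ whose mutual distances are bounded away from zero, and let $C$ be the set of these points. Put $f(p_0)=0$ and $f(p_j)=-1-1/j$ for $j\ge1$. This function is Lipschitz on $C$, so it has a Lipschitz extension to $X_1$. Let $h_n$ be the indicator function of $\{p_1,\dots,p_n\}$, with values $0$ and $1$.

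By (11), the unique solution of $P_\theta$ is $p_0$ for $\theta\in\Theta_{\rm inf}$ and $p_{j(\theta)}$ for $\theta\in\Theta_{\rm fin}$. The function $f$ is injective on $C$, and every point of $f(C)$ is isolated. So a sequence in $C$ along which $f\to\bar v$ is eventually equal to the solution. Hence $P_\theta\in\mathcal G\cap\mathcal L$. Lemma 4.1 and (12) exclude index $1$.

(ii) Let $U$ be the union of all open subsets of $X_1$ that are contained in $\sigma$-compact sets. By separability, $U$ is itself contained in a $\sigma$-compact set. Thus $Z=X_1\setminus U$ is nonempty and closed. For $z\in Z$ and $\rho>0$, the set $Z\cap B[z,\rho]$ is not totally bounded, since otherwise it would be compact and $z$ would lie in $U$.

Choose $x_\emptyset\in Z$ and $o\ne x_\emptyset$, and put $\rho_\emptyset=d(o,x_\emptyset)/4$. Given $x_s\in Z$ and $\rho_s$, choose points $x_{si}\in Z\cap B[x_s,\rho_s/2]$, $i\in\mathbb N$, and a radius $\rho_{si}\in(0,\rho_s/2]$ independent of $i$, such that

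$$d(x_{si},x_{sj})\ge4\rho_{si}\quad(i\ne j).$$

The balls $B_s=B[x_s,\rho_s]$ satisfy $B_{si}\subset B_s$, and the distance between $B_{si}$ and $B_{sj}$ is at least $2\rho_{si}$. Let $q(b)$ be the only point of $\bigcap_mB_{b|m}$. The map $q$ is continuous. If $\{q(b^k)\}$ is a Cauchy sequence, then by induction each letter of $b^k$ is eventually constant. Hence

$$C=\{o\}\cup q(\mathbb N^{\mathbb N})$$

is closed.

The function $\psi_s=\max\{0,1-d_{B_s}/\rho_s\}$ is $(1/\rho_s)$-Lipschitz. It equals $1$ on $\{q(b):s\prec b\}$ and $0$ on the rest of $C$. List all words without repetition as $t_1=\emptyset,t_2,\dots$, and choose $\lambda_n>0$ with $\lambda_n\le2^{-n}\rho_{t_n}$ and $\lambda_{n+1}\le\lambda_n/3$. Put

$$f=-\sum_n\lambda_n\psi_{t_n},\qquad h_n=\psi_{s_n}.$$

Then $f$ is $1$-Lipschitz, $f(o)=0$, and $f\le-\lambda_1$ on $C\setminus\{o\}$.

If $y,y'\in C$ and $\psi_{t_n}(y)\ne\psi_{t_n}(y')$, then $|f(y)-f(y')|\ge\lambda_n/2$, as one sees by considering the first such index. Consequently, for $y_k,y\in C$, the convergence $f(y_k)\to f(y)$ forces $\psi_s(y_k)=\psi_s(y)$ eventually, for each $s$. Thus

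$$f(y_k)\to f(y)\quad\Longrightarrow\quad y_k\to y.\tag{13}$$

By (11), the feasible set of $P_\theta$ consists of $o$ and the points $q(b)$, where $b$ is a branch of $\theta$. So the unique solution is $o$ for $\theta\in\Theta_0$. For $\theta\in\Theta_1$, it is $q(b)$, at distance at least $3\rho_\emptyset$ from $o$. By (13), these problems belong to $\mathcal G\cap\mathcal L$. Lemmas 4.1 and 4.2(i) complete the proof. ∎

### 4.3. Convex programs

Let $X_1$ be a closed convex subset of a Banach space $X$. We use the following theorem of Kadec and Pełczyński [1, Theorem 1.5.6]: *a bounded set at positive distance from $0$ contains a basic sequence unless its weak closure is weakly compact and omits $0$.* The coordinate functionals of such a basic sequence are uniformly bounded. We extend them to $X$ without increasing their norms.

**THEOREM 4.2.** *If $X_1$ is boundedly weakly compact but not boundedly compact, then $\iota(\mathcal L_c)\ge2$.*

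*Proof.* There is a weakly convergent sequence in $X_1$ with no norm convergent subsequence. Translating its limit to the origin, we obtain $0\in X_1$ and a bounded basic sequence $\{p_j\}\subset X_1$ with $\inf_j\|p_j\|>0$. Let $p_j^*$ be its coordinate functionals, and put

$$C=\Big\{\sum_j\lambda_jp_j:\lambda_j\ge0,\ \sum_j\lambda_j\le1\Big\},\qquad f=-\sum_j2^{-j}p_j^*,\qquad h_n=\sum_{j\le n}p_j^*.$$

The set $C\subset X_1$ is convex. It is closed by the continuity of the coordinates and Fatou's lemma.

For $\theta\in\Theta_{\rm inf}$, we have $X_0=\{0\}$, so $P_\theta\in\mathcal L_c$. Now let $\theta\in\Theta_{\rm fin}$ and $j=j(\theta)$. Then $X_0$ consists of the points of $C$ with $\lambda_i=0$ for $i<j$. For such a point $y$,

$$f(y)-f(p_j)\ge2^{-j-1}(1-\lambda_j),\qquad \|y-p_j\|\le2(1-\lambda_j)\sup_i\|p_i\|.$$

Thus $p_j$ is the unique solution, and every feasible minimizing sequence converges to it. Since $f$ is Lipschitz, $P_\theta\in\mathcal L_c$. Lemma 4.1 and (12) exclude index $1$. ∎

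**THEOREM 4.3.** *If $X_1$ is not boundedly weakly compact, then $\iota(\mathcal L_c)=\infty$ and $\iota(\mathcal G_c)\ge3$.*

*Proof.* *Step 1. A basic sequence in a hyperplane.* We may assume that $0\in X_1$. Let $A$ be an intersection of $X_1$ with a closed ball that is not weakly compact. Its weak* closure in $X^{**}$ contains some $x^{**}\notin X$. Choose $\varphi\in X^*$ with $x^{**}(\varphi)>1$.

The closed convex set $\{x\in A:\varphi(x)\ge1\}$ also has $x^{**}$ in its weak* closure, so it is not weakly compact. It therefore contains a basic sequence. Divide each term by its value under $\varphi$, and index the terms by the nonempty words. We obtain a basic sequence $\{z_s\}\subset X_1$, with coordinate functionals $z_s^*$, such that

$$\varphi(z_s)=1,\qquad R:=\sup_s\|z_s\|<\infty.$$

*Step 2. The set $C$.* A *flow* is a function $\mu$ from all words to $[0,1]$ such that $\mu(s)=\sum_i\mu(si)$ for every $s$, including the empty word. Let $C$ be the set of the points

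$$x(\mu)=\sum_{s\ne\emptyset}2^{-|s|}\mu(s)z_s,$$

where $\mu$ is a flow. The coefficients sum to $\mu(\emptyset)\le1$. Hence $C$ is a convex subset of $X_1$, and

$$\varphi(x(\mu))=\mu(\emptyset),\qquad\|x(\mu)\|\le R\mu(\emptyset).\tag{14}$$

To see that $C$ is closed, let $x(\mu_k)\to x$. Then $\mu_k$ converges pointwise to the function $\mu$ given by $\mu(\emptyset)=\varphi(x)$ and $\mu(s)=2^{|s|}z_s^*(x)$. By Fatou's lemma,

$$\mu(s)\ge\sum_i\mu(si)\quad\text{for all }s.\tag{15}$$

So the sums $L_m=\sum_{|s|=m}\mu(s)$ are nonincreasing in $m$. The point $x$ lies in the closed span of the $z_s$, and hence equals its absolutely convergent expansion $\sum_{s\neq\emptyset}2^{-|s|}\mu(s)z_s$. Applying $\varphi$ gives $L_0=\sum_{m\ge1}2^{-m}L_m$. Thus $L_m=L_0$ for all $m$, and equality holds in (15). Therefore $x\in C$.

*Step 3. The problems.* Choose $c_s>0$ with $\sum_sc_s<\infty$, and use (9) with

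$$f=-\varphi-\sum_{s\ne\emptyset}c_sz_s^*,\qquad h_n=z_{s_n}^*.$$

By (11), $x(\mu)$ is feasible if and only if $\mu$ vanishes on the nonempty words outside $T(\theta)$. If $\mu(s)>0$, then $\mu$ is positive on all initial segments of $s$ and on some extension $si$. So, for a feasible flow, every word of positive mass is an initial segment of a branch of $\theta$.

It follows that $X_0=\{0\}$ for $\theta\in\Theta_0$. For $\theta\in\Theta_1$ with branch $b$, the set $X_0$ is the segment joining $0$ to

$$q(b)=\sum_{m\ge1}2^{-m}z_{b|m}.$$

Since $f(q(b))<0$, the unique solution is then $q(b)$, and $\|q(b)\|\ge1/\|\varphi\|$. In both cases $X_0$ is compact, so $P_\theta\in\mathcal L_c$. Lemmas 4.1 and 4.2(i) give $\iota(\mathcal L_c)=\infty$.

*Step 4. Generalized well-posedness on $\Theta_0\cup\Theta_1^*$.* By (14), $\|y\|\le R|f(y)|$ for all $y\in C$. Hence $P_\theta\in\mathcal G_c$ for $\theta\in\Theta_0$.

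Let $\theta\in\Theta_1^*$ have branch $b$. Let $y_k=x(\mu_k)$ satisfy (10) and $\limsup_kf(y_k)\le f(q(b))$. We have

$$f(y_k)-f(q(b))=\big(1-\mu_k(\emptyset)\big)+\sum_{m\ge1}2^{-m}c_{b|m}\big(1-\mu_k(b|m)\big)-\sum_{s\not\prec b}2^{-|s|}c_s\mu_k(s).$$

By (10), $\mu_k(s)\to0$ for each $s\not\prec b$. So the last sum tends to $0$ by dominated convergence. All the other terms are nonnegative, and therefore $\mu_k(b|m)\to1$ for every $m$.

The words of length $m$ other than $b|m$ have total mass at most $1-\mu_k(b|m)$. Consequently,

$$\|y_k-q(b)\|\le2R\sum_{m\ge1}2^{-m}\big(1-\mu_k(b|m)\big)\to0.$$

Thus $P_\theta\in\mathcal S_c\subset\mathcal G_c$.

If $\iota(\mathcal G_c)\le2$, then Lemma 4.1 gives a $\Sigma^0_3$ set that contains $\Theta_1^*$ and misses $\Theta_0$. This contradicts Lemma 4.2(ii). ∎

*Proof of Theorem 1.1.* The first column of each table is Proposition 3.1.

In (i), if $X_1$ is compact, every problem with $X_0\neq\emptyset$ belongs to $\mathcal S$, which gives the first row. The other two rows follow from Theorems 3.1 and 4.1.

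In (ii), the remaining entries equal to $1$ follow from Propositions 2.1 and 3.1. The entry $2$ follows from Theorems 3.1 and 4.2. The entries $3$ and $\infty$ follow from Theorems 3.2 and 4.3.

The problems used for the lower bounds, written with $g=r_\theta$ and $K=\mathbb R_-$, have the additional properties stated. ∎

Since $\iota(\mathcal S_c)=1$, Theorem 4.3 also supplies the converse of Proposition 2.1(ii). None of these three results uses separability, so the following holds without it.

**COROLLARY 4.1.** *Let $X_1$ be a nonempty closed convex subset of a Banach space $X$. Generalized and strongly generalized LP well-posedness coincide for all continuous convex programs on $X_1$ if and only if $X_1$ is boundedly weakly compact. In particular, they coincide on $X$ if and only if $X$ is reflexive.*

**Remark 4.1.** (i) In the proof of Theorem 4.3, $\ell_\theta$ is a continuous linear functional that is nonnegative on $C$. The same proof applies when $C$ itself is the abstract constraint set and $\ell_\theta$ replaces $r_\theta$. Hence, in every nonreflexive Banach space, the indices $3$ and $\infty$ already occur for problems of the form

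$$\min f(x)\quad\text{s.t. } x\in C,\quad \ell(x)\le0.$$

Here $C$ is a fixed separable, bounded, closed convex set, $f\in X^*$ is fixed, and only $\ell\in X^*$ varies.

(ii) If $\bar v$ is supplied with the data, then minimizing $|f_k-\bar v|+r_k$ to within $1/k$ produces a sequence satisfying (G). One limit then suffices for all of $\mathcal G$. The additional limits for $\mathcal G$ and $\mathcal G_c$ in Theorem 1.1 are thus due entirely to the optimal value being unknown.
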